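# Three Robots Force Exponential Branch-and-Price Trees for Generalized Assignment under Every Local Branching Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much branch-and-price for the Generalized Assignment Problem can gain from better branching. We call a branching *local* if it splits the feasible allocations of one robot into two sets. The split is arbitrary and may depend on the whole instance. Nodes are bounded by the exact Dantzig–Wolfe relaxation, without additional cuts. For two robots, one local branching always suffices. For three or more robots, we prove that there are instances with $M$ tasks and $O(M)$-bit weights on which every local tree needs $2^{\Omega(M)}$ leaves, even to certify a prescribed approximation factor. For a fixed number of robots, this is optimal up to the constant in the exponent. Large data are necessary for this bound: with a fixed number of robots and polynomially bounded data, quasi-polynomial local trees always exist.

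## I. Introduction

The Generalized Assignment Problem (GAP) asks for a most profitable distribution of $M$ tasks among $N$ robots of limited capacity. Branch-and-price is a standard exact method for it [2], [3]. Testa and Notarstefano [1] showed how to run this method on a peer-to-peer network, and proved finite convergence by bounding the search by $2^{NM}$.

In their scheme, a branching constraint enters the pricing problem of one robot and leaves the coupling constraints unchanged. They branch on single variables, but the same mechanism accepts any condition on one robot's allocation. Examples are its cardinality, its load on a group of tasks, or the outcome of an arbitrary computation. We determine how much this freedom can help in the worst case.

### A. Related Work

Exponential lower bounds for variable branching go back to Jeroslow [5] and Chvátal [6]. For general linear disjunctions, exponential bounds for programs with exponentially many constraints are proved in [7], [8]. Gläser and Pfetsch [9] obtain $2^{\Omega(n^{1/6-\epsilon})}$ for compact programs in $n$ variables. These results use the ordinary linear relaxation. They cover neither nonlinear splits nor the exact convexification of every subproblem at every node. Conversely, their disjunctions may involve all variables, which local branchings may not.

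As for the Dantzig–Wolfe relaxation, also called the configuration LP, the closest work we know is by Kurpisz *et al.* [10]. They show that its gap for identical machines survives linearly many lift-and-project rounds, on instances with a growing number of machines. We are not aware of a published superpolynomial bound for GAP under arbitrary local branching.

A local tree is a deterministic communication protocol in which each robot holds one allocation. The two usual routes from communication to proof size meet obstacles here.

- Randomized lower bounds, used in [11], are too weak. Hashing and binary search find a task that is not covered exactly once with $O(N\log^2M)$ bits.
- Monotone interpolation, used in [9], does not apply directly. A task can be violated by being covered twice or not at all. A two-party reduction therefore leads to a *nonmonotone* Karchmer–Wigderson game [12], and superpolynomial size bounds for explicit games of that kind would be formula lower bounds.

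Our argument uses three parties in an essential way.

Several ingredients come from other areas. Triangle-free pseudorandom Cayley graphs were constructed by Alon [13]. Replacing a sparse object by a dense model is the transference idea of [14], and our low-degree model resembles pseudo-calibration [15]. Lemma B.1 is a variant of the tensoring argument of [16], which [17] uses to compare threshold ranks. Lemma B.2 uses the logarithmic bound for triangular truncation [18]. Lemma A.1 adapts the hash functions of [19], [20].

### B. Contributions

We show that the power of local branching changes sharply between two and three robots.

1. With two robots, every instance has a local tree with at most two leaves.
2. With three or more robots, some instances with $O(M)$-bit weights require $2^{\Omega(M)}$ leaves. The bound is unconditional. It persists if Ryan–Foster branchings [4] are also allowed, and it holds for proving infeasibility with three identical robots.
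3. If capacities and total profits are at most $W$, then $(W+1)^{O(N\log M)}$ leaves suffice. For fixed $N\ge3$, this determines the logarithm of the worst-case tree size within a factor $O(\log M)$.

The second result is the main one. Its proof assigns to every node a signed, approximate count of solutions. This count is close to one at the root, although the solutions being counted do not exist. It is almost additive under every local branching and almost zero at every pruned node.

Section II defines the model, Section III states the results, and Section IV constructs the instances. The remaining proofs are in the appendices.

*Notation.* We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Inequalities between matrices are entrywise, and $\log$ has base two. In constructions with three robots, the index $i$ is taken modulo three.

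## II. Setup and Preliminaries

### A. Problem Setup

Robot $i$ has a profit vector $c_i$, a weight vector $w_i$ and a capacity $g_i$, all nonnegative and integer. Its feasible allocations, or *columns*, form the set
$$P_i=\{z\in\{0,1\}^M : w_i^\top z\le g_i\}.$$
The GAP is
$$J^\star=\max\Big\{\sum_{i=1}^N c_i^\top z_i \;:\; \sum_{i=1}^N z_i=\mathbf 1,\ z_i\in P_i\Big\}.\tag{1}$$
A maximum over the empty set equals $-\infty$.

### B. Branch-and-Price Trees

A *node* is a tuple $S=(S_1,\dots,S_N)$ with $S_i\subseteq P_i$. Column generation at this node returns
$$J(S)=\max\Big\{\sum_{i=1}^N c_i^\top z_i \;:\; \sum_{i=1}^N z_i=\mathbf 1,\ z_i\in \operatorname{conv}(S_i)\Big\}.\tag{2}$$
The root is $(P_1,\dots,P_N)$. We consider two ways to create children.

- A *local branching* selects a robot $i$ and any partition of $S_i$ into two nonempty sets. Each child replaces $S_i$ by one of them.
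- A *Ryan–Foster branching* selects two tasks. One child keeps, for every robot, the columns containing both tasks or neither. The other keeps the columns containing at most one of them.

A tree is *local* if it uses only local branchings. It *solves* (1) if $J(S)\le J^\star$ at every leaf.

A completed branch-and-price run produces a tree that solves (1). Indeed, each leaf is infeasible, has an integer optimum, or is pruned by an incumbent. Lower bounds on such trees thus hold for every node ordering, even if an optimal solution is supplied in advance.

## III. The Size of Local Trees

Our main result is the following.

**Theorem III.1.** *There are constants $\kappa,C,M_0>0$ such that the following holds for all $M\ge M_0$. Call a tree* small *if it uses only local and Ryan–Foster branchings and has fewer than $2^{\kappa M}$ leaves.*

*(a) For all integers $N\ge3$ and $\Gamma\ge2$, there is a feasible GAP with $N$ robots, $M$ tasks and $J^\star=1$ on which every small tree has a leaf with $J(S)=\Gamma$.*

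*(b) There is an infeasible GAP with three identical robots and $M$ tasks on which every small tree has a leaf where (2) is feasible.*

*In both cases, weights and capacities are at most $2^{CM}$.*

The proof is in Appendix B. The next two results, proved in Appendix C, show that both the third robot and the large data are needed.

**Theorem III.2.** *Every GAP with two robots is solved by a local tree with at most two leaves.*

**Theorem III.3.** *Suppose that $g_i\le W$ and $c_i^\top\mathbf 1\le W$ for all $i$. Then (1) is solved by a local tree with at most*
$$2^N(W+1)^{2N(1+\lceil\log M\rceil)}$$
*leaves.*

Let $T_N(M,W)$ be the number of leaves of a smallest solving local tree, maximized over all instances satisfying these bounds.

**Corollary III.4.** *For fixed $N\ge3$ and all sufficiently large $M$ and $W$,*
$$\Omega\big(\min\{M,\log W\}\big)\le\log T_N(M,W)\le O\big(\min\{M,\log W\log M\}\big).$$

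We comment on the scope of these statements. First, the algorithm in [1] spends at least one communication round on each node. It therefore needs $2^{\Omega(M)}$ rounds to terminate in the worst case, even for three fully connected robots, and no other local branching rule avoids this.

Second, the lower bound concerns this class of methods. It does not cover cuts in the master problem or general disjunctions involving several robots. The constant $\kappa$ given by our proof is very small, so the theorem says nothing about the instance sizes tested in [1].

Third, the upper bounds assert that small trees exist. Their branchings use the data of all robots, and we do not claim an efficient distributed implementation.

**Remark III.5.** Local branching can be exponentially stronger than branching on fractional variables, as a Jeroslow-type example shows. Let $n\ge3$ be odd, and take two robots of capacity $2n$. There are $n$ tasks with weights $(1,3)$ for the two robots and $n$ tasks with weights $(3,1)$. Profits equal weights. Profit $4n$ would require each robot to take $n/2$ tasks of each type, so $J^\star<4n$.

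Suppose that at most $(n-3)/2$ tasks have been fixed. Robot 1 still has columns of load $2n$ that respect the fixings, for both pairs of type counts $((n\mp3)/2,(n\pm1)/2)$. Average these columns uniformly within each pair of counts, and give each pair weight $1/2$. Do the symmetric construction for robot 2. The two averages sum to $\mathbf 1$, so $J(S)=4n$. Variable branching therefore needs at least $2^{(n-1)/2}$ leaves, while Theorem III.2 gives two. $\square$

## IV. Construction of the Hard Instances

We first describe a graph that has no triangles but is spectrally close to an object that has many. We then encode the search for a triangle as a GAP.

### A. A Triangle-Free Graph

Let $q=2^n$. Given maps $f_i,h_i:\mathbb F_2^n\to\{0,1\}^r$ for $i=1,2,3$, put
$$E_i=\{(x,y): f_i(x)+h_i(y)\le\mathbf 1\},\tag{3}$$
where the sum is over the integers. Consider the digraph with three layers, each a copy of $\mathbb F_2^n$, whose arcs from layer $i$ to layer $i+1$ are $E_i$.

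**Proposition IV.1.** *Let $\delta=10^{-5}$. There is an integer $n_0$ with the following property. For every sufficiently large multiple $n$ of $n_0$, there are maps $f_i,h_i$ with $r=O(n)$, computed by Boolean circuits of size $O(n)$, and real $q\times q$ matrices $K_i,L_i$ such that:*

1. *the digraph has no directed triangle;*
2. *$K_i\ge0$, and $K_i$ vanishes outside $E_i$;*
3. *$|L_i(x,y)|\le q^{\delta-1}$ for all $x,y$;*
4. *$\operatorname{tr}(L_1L_2L_3)=1$;*
5. *$\|K_i-L_i\|\le q^{-40\delta}$.*

The proof is probabilistic and is given in Appendix A.

### B. Encoding with Three Robots

**Lemma IV.2.** *For the digraph of Proposition IV.1, there is an infeasible GAP with three robots, $O(n)$ tasks, and a common weight vector $w$ satisfying $w^\top\mathbf 1=g_1+g_2+g_3\le2^{O(n)}$. Moreover, there are vectors $\gamma_i$ and $\alpha_i(x)$ such that $\gamma_1+\gamma_2+\gamma_3=\mathbf 1$ and*
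$$z_i(x,y):=\gamma_i+\alpha_i(x)-\alpha_{i+1}(y)\in P_i\qquad\text{for all }(x,y)\in E_i.\tag{4}$$

*Proof.* *Tasks.* Take a circuit $\mathcal C_i$ of $O(n)$ NAND gates that computes the bits of $f_i(x)$ and of $\mathbf 1-h_{i-1}(x)$. We may assume that each input feeds some gate. The task set $T_i$ has one task per input, and a value task and an auxiliary task per gate.

For a gate with input tasks $a,b$, value task $o$ and auxiliary task $e$, define the *gate form*
$$z(a)+z(b)+2z(o)+z(e).$$
On binary vectors, this form can equal $3$ only if $z(o)$ is the NAND of $z(a)$ and $z(b)$. In that case it equals $3$ for exactly one value of $z(e)$. Hence the binary vectors on $T_i$ for which all gate forms equal $3$ correspond bijectively to the inputs $x$. Denote them by $\omega_i(x)$.

Add three further sets $R_i$ of $r$ tasks each. For the $j$-th task $m$ of $R_i$, define the *link form* $z(m)+z(a)+z(b)$. Here $a\in T_i$ carries the $j$-th bit of $f_i$, and $b\in T_{i+1}$ carries the $j$-th bit of $\mathbf 1-h_i$.

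*Columns.* Let $\gamma_i$ be the indicator vector of $T_{i+1}\cup R_i$. Let $\alpha_i(x)$ equal $\omega_i(x)$ on $T_i$, $-f_i(x)$ on $R_i$, $h_{i-1}(x)$ on $R_{i-1}$, and zero elsewhere. Then $z_i(x,y)$ has the following blocks.

| $T_i$ | $T_{i+1}$ | $T_{i-1}$ | $R_i$ | $R_{i+1}$ | $R_{i-1}$ |
|---|---|---|---|---|---|
| $\omega_i(x)$ | $\mathbf 1-\omega_{i+1}(y)$ | $0$ | $\mathbf 1-f_i(x)-h_i(y)$ | $f_{i+1}(y)$ | $h_{i-1}(x)$ |

By (3), this vector is binary when $(x,y)\in E_i$. On these vectors, every link form equals $1$ for all three robots. A gate form of $T_i$ equals $3$ for robot $i$, $2$ for robot $i-1$, and $0$ for robot $i+1$. Call these numbers the *targets*. The three targets of each form add up to its value at $\mathbf 1$.

*Weights.* List the $O(n)$ forms as $\phi_0,\phi_1,\dots$, and let $t_{ij}$ be the target of $\phi_j$ for robot $i$. Define
$$w^\top z=\sum_j6^j\phi_j(z),\qquad g_i=\sum_j6^jt_{ij}.$$
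Every form takes values in $\{0,\dots,5\}$ on binary vectors. Thus a binary $z$ satisfies $w^\top z=g_i$ exactly when it meets all targets of robot $i$. This proves (4). Also, $\sum_ig_i=w^\top\mathbf 1\le2^{O(n)}$.

*Infeasibility.* Total capacity equals total weight, so in a feasible assignment every robot meets all its targets. On $T_i$, robot $i$ then takes $\omega_i(x_i)$ for some $x_i$. Robot $i+1$ takes nothing there, so robot $i-1$ takes the complement. The link forms of $R_i$, evaluated for robot $i$, now give $f_i(x_i)+h_i(x_{i+1})\le\mathbf 1$. Hence $x_1,x_2,x_3$ form a directed triangle, a contradiction. $\blacksquare$

The relaxation (2) does not distinguish a triangle from a longer directed cycle. Such a cycle has equally many arcs in each $E_i$. Let $\bar z_i$ be the average of $z_i(x,y)$ over its arcs in $E_i$. The terms $\alpha_i$ in (4) cancel along the cycle, so
$$\bar z_1+\bar z_2+\bar z_3=\mathbf 1.\tag{5}$$
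A tree must therefore destroy every directed cycle at every leaf. Appendix B shows that this takes $q^{\Omega(1)}$ leaves.

## V. Conclusion

We studied branch-and-price for GAP when each branching may be an arbitrary condition on one robot's allocation. One such branching suffices for two robots. For any fixed larger number of robots and unrestricted data, the best local tree has $2^{\Theta(M)}$ leaves in the worst case. A subexponential worst-case guarantee for the scheme of [1] would thus require more than a change of local branching rule. It remains open whether the lower bound extends to cuts in the master problem, and whether the factor $\log M$ in Corollary III.4 is needed.

## Appendix A: Proof of Proposition IV.1

### A. A Preliminary Lemma

We use the following theorem of Spielman [21]. There is a constant $\delta_0>0$ such that, for every $n'$, there is a linear map $G:\mathbb F_2^{n'}\to\mathbb F_2^{n''}$ with $n''=O(n')$ that is computed by $O(n')$ XOR gates and sends each nonzero vector to a vector of weight at least $\delta_0n''$. Reversing the wires of this circuit shows that $G^\top$ also has an XOR circuit of size $O(n')$.

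**Lemma A.1.** *For $n\le n'$, there is a random linear map $A:\mathbb F_2^n\to\mathbb F_2^{n'}$, always computable by $O(n')$ XOR gates, with the following properties. The images of any $t\le7$ linearly independent vectors are independent and uniform. For every $\xi\ne0$, the vector $A^\top\xi$ is uniform.*

*Proof.* Choose sets $\mathcal N(1),\dots,\mathcal N(n'')\subseteq\{1,\dots,n''\}$ of bounded size such that every set of at least $\delta_0n''$ positions is disjoint from fewer than $\delta_0n''/2^7$ of them. Such sets exist. Indeed, if each consists of $\Delta$ independent uniform samples, the failure probability is at most $4^{n''}(1-\delta_0)^{\Delta\delta_0n''/2^7}$. This is below one for a large constant $\Delta$.

Let $Z$ have independent uniform bits in the entries $(a,b)$ with $b\in\mathcal N(a)$, and zeros elsewhere. Pad inputs with zeros and set $A=G^\top ZG$. This map has a circuit of size $O(n')$.

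Let $s_1,\dots,s_t$ be linearly independent, and let $\xi_1,\dots,\xi_t$ be not all zero. It suffices to show that the bit $\sum_j\xi_j^\top As_j$ is unbiased.

At least $\delta_0n''$ positions $a$ have $(G\xi_j)_a=1$ for some $j$. Fewer than $\delta_0n''$ positions $a$ have $\mathcal N(a)$ disjoint from the support of $Gs$ for some nonzero $s$ in the span of the $s_j$. Pick $a$ of the first kind and not of the second. Then $s=\sum_j(G\xi_j)_as_j$ is nonzero, so $(Gs)_b=1$ for some $b\in\mathcal N(a)$. The random bit $Z_{ab}$ therefore has coefficient one in $\sum_j\xi_j^\top As_j$, which is thus unbiased.

In particular, $\xi^\top As$ is unbiased for all nonzero $\xi$ and $s$. This gives the last claim. $\blacksquare$

### B. Proof of Proposition IV.1

*Parameters.* Let $D=2^\ell$, $p=1/(D-1)$ and $\rho=1+p=(1-1/D)^{-1}$. For $n$ a multiple of $n_0=1000\ell$, set
$$k=Dn/2,\qquad d=n/(1000\ell),\qquad\text{so that } D^d=q^{0.001}.$$
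As $\ell\to\infty$, we have $\rho^{D/2}\to\sqrt e=2^{0.7213\ldots}$. Also $ek/d=500e\ell D$. We can therefore fix a constant $\ell$ such that
$$\begin{gathered}q^{0.72}\le\rho^k\le q^{0.73},\qquad ek/d\le D^2,\qquad D^2p^7\le D^{-4},\\ 4000e\ell\le D^{0.01},\qquad e^{14\rho^8/D}\le2^{0.001}.\end{gathered}\tag{6}$$
In particular,
$$\sum_{j\le d}\binom kj\le(ek/d)^d\le q^{0.002}.\tag{7}$$

*Construction.* We make the following choices independently for $i=1,2,3$, and omit the index $i$ where possible. Draw $A:\mathbb F_2^n\to(\mathbb F_2^\ell)^k$ from Lemma A.1, and an independent uniform $\beta\in(\mathbb F_2^\ell)^k$. Put $u(s)=As+\beta$, with blocks $u_1(s),\dots,u_k(s)$.

Let $f(x)$ encode each block of $Ax$ as a unit vector of length $D$. Let $h(y)$ encode $Ay+\beta$ in the same way. These maps have $r=kD=O(n)$ outputs and circuits of size $O(n)$. By (3), $(x,y)\in E$ exactly when all blocks of $u(x+y)$ are nonzero.

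Define $\psi:\mathbb F_2^\ell\to\mathbb R$ by $\psi(0)=-1$ and $\psi(v)=p$ for $v\ne0$. It has mean zero, and all its other Fourier coefficients equal $-p$. For $I\subseteq\{1,\dots,k\}$, write $\psi_I(s)=\prod_{j\in I}\psi(u_j(s))$. Set
$$\nu=\sum_I\psi_I=\prod_{j=1}^k\big(1+\psi(u_j)\big),\qquad\lambda=\sum_{|I|\le d}\psi_I,$$
$$K(x,y)=\nu(x+y)/q,\qquad L(x,y)=\lambda(x+y)/q.$$
The value $\nu(s)$ is $\rho^k$ if all blocks of $u(s)$ are nonzero, and is zero otherwise. This proves property 2.

The characters of $\mathbb F_2^n$ diagonalize $K$ and $L$. The eigenvalues are the Fourier coefficients $\hat\nu(t)=q^{-1}\sum_s\nu(s)(-1)^{t^\top s}$ and $\hat\lambda(t)$. We show that each remaining property holds with probability tending to one.

*Property 1.* A triangle gives vectors with $s_1+s_2+s_3=0$ and $\nu_i(s_i)>0$ for all $i$. There are $q^2$ triples with sum zero. Each has the latter property with probability $\rho^{-3k}\le q^{-2.16}$. A union bound completes the argument.

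*Property 3.* For fixed $s$, the probability that $u(s)$ has at least $3n$ zero blocks is at most
$$\binom k{3n}D^{-3n}\le(e/6)^{3n}\le10^{-n}.$$
So, with probability at least $1-5^{-n}$, every $s$ satisfies $\sum_j|\psi(u_j(s))|\le3n+kp\le4n$. In that case,
$$|\lambda(s)|\le\sum_{j\le d}\frac{(4n)^j}{j!}\le\Big(\frac{4en}d\Big)^d=(4000e\ell)^d\le q^\delta.$$

*Property 4.* Expand each $\psi$ in characters. Then $\lambda-1$ is a linear combination of characters with frequencies $A^\top\xi$, where $\xi\neq0$ has at most $d$ nonzero blocks. By (7), there are at most $q^{0.002}D^d=q^{0.003}$ such $\xi$. Each frequency is uniform, by Lemma A.1.

With probability $1-O(q^{-0.994})$, none of these frequencies is zero for any $i$, and none is shared by $i=1$ and $i=2$. Then $\hat\lambda_i(0)=1$ for all $i$, and $\hat\lambda_1(t)\hat\lambda_2(t)=0$ for $t\ne0$. Hence
$$\operatorname{tr}(L_1L_2L_3)=\sum_t\hat\lambda_1(t)\hat\lambda_2(t)\hat\lambda_3(t)=1.$$

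*Property 5.* Let $\mu=\nu-\lambda=\sum_{|I|>d}\psi_I$. We have
$$\|K-L\|^8\le\sum_t\hat\mu(t)^8=q^{-7}\sum_{s_1+\dots+s_8=0}\ \prod_{a=1}^8\mu(s_a).\tag{8}$$
We bound the expectation of each summand. The span of $s_1,\dots,s_8$ has dimension at most seven, so the restriction of $A$ to it is a uniformly random linear map. In particular, the tuples $(u_j(s_1),\dots,u_j(s_8))$ are independent for different $j$.

Suppose first that $s_1,\dots,s_7$ are linearly independent. For each $j$, the eight values $u_j(s_a)$ are uniform subject to having sum zero. Any seven of them are independent, and $\psi$ has mean zero. Thus $\mathbb E\prod_a\psi_{I_a}(s_a)=0$ unless $I_1=\dots=I_8$. Moreover, $\mathbb E\prod_a\psi(u_j(s_a))=(D-1)p^8=p^7$. By (6),
$$\mathbb E\prod_a\mu(s_a)=\sum_{j>d}\binom kjp^{7j}\le\sum_{j>d}D^{-4j}\le q^{-0.004}.\tag{9}$$

Now suppose that $s_1,\dots,s_7$ are dependent, and let $v$ be the number of distinct vectors among $s_1,\dots,s_8$. The values of $u_j$ at distinct vectors are uniform and pairwise independent. By Bonferroni's inequality, $u_j$ is nonzero at $b\le8$ given distinct vectors of the tuple with probability at most
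$$1-\frac bD+\binom b2D^{-2}\le\rho^{-b}+28D^{-2}.$$
The product of $\nu$ over these vectors therefore has expectation at most $(1+28\rho^8D^{-2})^k\le q^{0.001}$. Each repeated vector multiplies such a product by $\rho^k\le q^{0.73}$, and a subtuple has at most $8-v$ repetitions.

By (7), $|\mu|\le q^{0.002}(1+\nu)$. Expanding $\prod_a(1+\nu(s_a))$ gives
$$\mathbb E\prod_a|\mu(s_a)|\le2^8q^{\,0.017+0.73(8-v)}.\tag{10}$$
Among the $q^7$ tuples in (8), the dependent ones occur in the following proportions.

- For $v=8$, the proportion is $O(q^{-1})$, because seven uniform vectors are dependent with probability at most $2^7/q$.
- For $5\le v\le7$, it is $O(q^{v-8})$, because some vector occurs exactly once and is determined by the others.
- For $v\le4$, it is $O(q^{v-7})$.

Multiplying by (10), these tuples contribute $O(q^{-0.063})$ in total, the largest term coming from $v=4$. Together with (9), this gives $\mathbb E\|K-L\|^8=O(q^{-0.004})$. By Markov's inequality, $\|K-L\|\le q^{-0.0004}=q^{-40\delta}$ with probability $1-O(q^{-0.0008})$.

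For large $n$, all five properties thus hold simultaneously for some outcome. $\blacksquare$

## Appendix B: Proof of Theorem III.1

### A. Preliminary Lemmas

Set $\Lambda=q^\delta$ and $\varepsilon=q^{-40\delta}$, and define
$$\eta=2\Lambda\sqrt\varepsilon,\qquad\Theta=4\Lambda^2(1+\ln q),\qquad\zeta=\eta\Theta\le8(n+1)q^{-17\delta}.\tag{11}$$

**Lemma B.1.** *Let $K,L$ be $q\times q$ matrices with $\|K-L\|\le\varepsilon$ and $|L(x,y)|\le\Lambda/q$ for all $x,y$. For every $F$ with $0\le F\le K$, there is a matrix $\bar F$ such that $\|F-\bar F\|\le\eta$ and $\|\bar F\|_F^2\le\Theta$.*

*Proof.* Let $\sigma_1\ge\dots\ge\sigma_q$ be the singular values of $F$, and fix $t\le q$. Let $U,V\in\mathbb R^{q\times t}$ contain the first $t$ left and right singular vectors. Denote their rows by $U_x,V_y$, and put $a_x=\|U_x\|$ and $b_y=\|V_y\|$. Then $\sum_xa_x^2=\sum_yb_y^2=t$.

Define
$$Q(x,y)=\frac{\langle U_x,V_y\rangle^2}{a_xb_y}=\Big\langle\frac{U_x\otimes U_x}{a_x},\frac{V_y\otimes V_y}{b_y}\Big\rangle,$$
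where fractions with zero denominator are read as zero. By the Cauchy–Schwarz inequality,
$$(t\sigma_t)^2\le\Big(\sum_{x,y}F(x,y)\langle U_x,V_y\rangle\Big)^2\le\Big(\sum_{x,y}K(x,y)a_xb_y\Big)\Big(\sum_{x,y}K(x,y)Q(x,y)\Big).$$
The first factor is at most $\|K\|t\le(\Lambda+\varepsilon)t\le2\Lambda t$.

For the second factor, write $K=(K-L)+L$. The tensors defining $Q$ have norms $a_x$ and $b_y$, so $K-L$ contributes at most $\varepsilon t$. Orthonormality gives $\sum_y\langle U_x,V_y\rangle^2=a_x^2$ and $\sum_x\langle U_x,V_y\rangle^2=b_y^2$. Hence
$$\sum_{x,y}Q(x,y)\le\frac12\sum_{x,y}\langle U_x,V_y\rangle^2\Big(\frac1{a_x^2}+\frac1{b_y^2}\Big)\le q.$$
Since $Q\ge0$, the matrix $L$ contributes at most $\Lambda$. We conclude that
$$\sigma_t^2\le2\Lambda^2(1/t+\varepsilon).$$

Let $\bar F$ keep the terms of the singular value decomposition with index $t\le1/\varepsilon$. These have $\sigma_t^2\le4\Lambda^2/t$, so $\|\bar F\|_F^2\le\Theta$. The discarded terms have $\sigma_t^2\le4\Lambda^2\varepsilon=\eta^2$. $\blacksquare$

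Call a triple $(F_1,F_2,F_3)$ *admissible* if $0\le F_i\le K_i$ for each $i$. Fix one approximation $\bar F$ for each matrix $F$ that can occur, and define
$$\Phi(F_1,F_2,F_3)=\operatorname{tr}(\bar F_1\bar F_2\bar F_3).$$
The digraph of a triple has an arc from $x$ in layer $i$ to $y$ in layer $i+1$ whenever $F_i(x,y)>0$.

**Lemma B.2.** *The following statements hold for admissible triples.*

*(i) $|\Phi(K_1,K_2,K_3)-1|\le6\zeta$.*

*(ii) If $F_1=F_1'+F_1''$ with $F_1',F_1''\ge0$, then*
$$|\Phi(F_1,F_2,F_3)-\Phi(F_1',F_2,F_3)-\Phi(F_1'',F_2,F_3)|\le3\zeta.$$
*The same holds in the other two arguments.*

*(iii) If the digraph of the triple is acyclic, then $|\Phi(F_1,F_2,F_3)|\le3(n+2)\zeta$.*

*Proof.* We use the inequality $|\operatorname{tr}(XYZ)|\le\|X\|\,\|Y\|_F\|Z\|_F$ and its cyclic shifts.

For (i), we have $\|\bar K_i-L_i\|\le\eta+\varepsilon\le2\eta$ and $\|L_i\|_F^2\le\Lambda^2\le\Theta$. Replace the three matrices $\bar K_i$ by $L_i$, one at a time. Each replacement changes the trace by at most $2\zeta$, and the final trace is one.

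For (ii), it suffices to note that $\|\bar F_1-\bar F_1'-\bar F_1''\|\le3\eta$.

For (iii), give the $3q$ vertices distinct $(n+2)$-bit labels that increase along every arc. For a matrix $X$ between consecutive layers, let $X^-$ keep the entries whose row label exceeds their column label. Put $X^+=X-X^-$.

Group the entries of $X^-$ by the most significant bit at which the two labels differ. Each group consists of submatrices of $X$ with disjoint row sets and disjoint column sets, one for each common prefix. Each group therefore has spectral norm at most $\|X\|$, and $\|X^-\|\le(n+2)\|X\|$.

Since $F_i^-=0$, we obtain $\|\bar F_i^-\|=\|(\bar F_i-F_i)^-\|\le(n+2)\eta$. Also $\|\bar F_i^+\|_F^2\le\Theta$. Labels cannot increase all the way around a triangle, so $\operatorname{tr}(\bar F_1^+\bar F_2^+\bar F_3^+)=0$. Hence
$$\Phi=\operatorname{tr}(\bar F_1^-\bar F_2\bar F_3)+\operatorname{tr}(\bar F_1^+\bar F_2^-\bar F_3)+\operatorname{tr}(\bar F_1^+\bar F_2^+\bar F_3^-).$$
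Each term has absolute value at most $(n+2)\zeta$. $\blacksquare$

### B. Proof of Theorem III.1

*The instances.* Given a large $M$, choose a multiple $n=\Omega(M)$ of $n_0$ such that the instance of Lemma IV.2 has at most $M-3$ tasks. Let $H=w^\top\mathbf 1$, and give all these tasks profit zero.

For (a), add one special task. It has weight $H$ and profit $\Gamma$ for robot 1, and weight zero and profit one for robots 2 and 3. Increase the capacity of robot 1 by $H$, and add the special task to $\gamma_1$. By Lemma IV.2, no feasible assignment gives this task to robot 1. Giving it to robot 2 and all other tasks to robot 1 is feasible. Thus $J^\star=1$.

For (b), add instead three tasks of weights $2H-g_i$, and give every robot capacity $2H$. Add the $i$-th new task to $\gamma_i$. Any two new tasks weigh at least $3H$ together, so each robot must take exactly one. The residual capacities are then $g_1,g_2,g_3$ in some order, and the instance is infeasible.

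In both cases, pad to exactly $M$ tasks with tasks of weight and profit zero, and add these to $\gamma_1$. If $N>3$, give each further robot capacity zero, zero profits, and weight one for every task. Its only column is zero, and no branching removes that column. All weights and capacities are at most $2^{O(n)}$, and (4) and (5) still hold.

*The leaves.* Associate with a node $S$ the admissible triple
$$F_i^S(x,y)=\begin{cases}K_i(x,y)&\text{if }(x,y)\in E_i\text{ and }z_i(x,y)\in S_i,\\0&\text{otherwise,}\end{cases}$$
and write $\Phi(S)$ for its value. The root has the triple $(K_1,K_2,K_3)$.

If the digraph of this triple has a directed cycle, then (5) gives a feasible point of (2). In case (a), this point assigns the special task entirely to robot 1, so $J(S)=\Gamma$.

Consider a tree with $T$ leaves, none of which has the property asserted in the theorem. All its leaves have acyclic digraphs. By Lemma B.2(iii), each satisfies $|\Phi(S)|\le3(n+2)\zeta$.

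*The branchings.* We claim that every node $S$ with children $S',S''$ satisfies
$$|\Phi(S)-\Phi(S')-\Phi(S'')|\le400(n+2)\zeta.\tag{12}$$
A local branching splits one of the matrices $F_i^S$ into two summands, so (12) follows from Lemma B.2(ii).

For a Ryan–Foster branching, split each $F_i^S$ into four matrices according to the pattern of $z_i(x,y)$ on the two selected tasks. This divides the parent into $64$ triples. The two children are divided into $8$ and $27$ of these same triples.

Exactly nine triples have patterns that sum to $(1,1)$, and each of them belongs to exactly one child. All other triples are acyclic, by (5). Apply Lemma B.2(ii) to the $63+7+26$ binary splits, and Lemma B.2(iii) to the $55+5+21$ occurrences of the other triples. The nine remaining terms cancel. The left side of (12) is thus at most $288\zeta+243(n+2)\zeta$, which proves the claim.

*The count.* Sum (12) over the $T-1$ internal nodes and use Lemma B.2(i). This gives
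$$1\le6\zeta+400(n+2)\zeta(T-1)+3(n+2)\zeta T\le403(n+2)\zeta T.$$
By (11),
$$T\ge\frac{2^{17\delta n}}{3224(n+2)^2}.$$
Since $n=\Omega(M)$, the right side is at least $2^{\kappa M}$ for a constant $\kappa>0$ and all large $M$. $\blacksquare$

## Appendix C: Proofs of the Upper Bounds

### A. Proof of Theorem III.2

Split $P_1$ into $S'=\{z\in P_1:\mathbf 1-z\in P_2\}$ and $S''=P_1\setminus S'$. If one part is empty, keep the root as the only node.

Every feasible point of (2) has $z_2=\mathbf 1-z_1$. If $z_1\in\operatorname{conv}(S')$, the point is a convex combination of feasible assignments, so its value is at most $J^\star$. If $z_1\in\operatorname{conv}(S'')$, then $w_2^\top(\mathbf 1-z_1)>g_2$, which contradicts $z_2\in\operatorname{conv}(P_2)$. $\blacksquare$

### B. Proof of Theorem III.3

The *$m$-state* of a column is the pair formed by its weight and its profit on tasks $1,\dots,m$. It takes at most $(W+1)^2$ values. Call an $N$-tuple of states *$m$-reachable* if it arises from assigning each of the first $m$ tasks to exactly one robot. A sequence of local branchings can fix the $m$-states of all robots, creating at most $(W+1)^{2N}$ nodes.

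First fix the $M$-states. Suppose that their tuple is reachable. The corresponding assignment is feasible, because its loads are those of columns in $P_1,\dots,P_N$. Every feasible point of (2) at this node has the same profit as that assignment. Thus $J(S)\le J^\star$, and the node is a leaf.

Otherwise, the tuple of $0$-states is reachable and the tuple of $M$-states is not. Perform a binary search, fixing the states at the midpoint in each step. After at most $\lceil\log M\rceil$ steps, we reach an index $m$ for which the fixed $(m-1)$-states are reachable and the fixed $m$-states are not.

Now fix the $m$-th entry of every robot's column, creating at most $2^N$ nodes. If these entries summed to one, the $m$-states would be reachable. Hence (2) is infeasible at each of these nodes. Multiplying the numbers of cases gives the bound. $\blacksquare$

### C. Proof of Corollary III.4

Splitting every $P_i$ into singletons gives a solving tree with at most $2^{NM}$ leaves. Together with Theorem III.3, this proves the upper bound.

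For the lower bound, use the construction of Theorem III.1(a) with $\Gamma=2$. Take $n$ to be a multiple of $n_0$ that is a sufficiently small constant fraction of $\min\{M,\log W\}$, and pad to $M$ tasks as in Appendix B. Capacities and total profits are at most $2^{O(n)}\le W$, and every solving local tree has $2^{\Omega(n)}$ leaves. $\blacksquare$
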